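# Loading 1-Dimensional Threshold Networks Can Take Time Exponential in the Task Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Judd's constant bound on the parallel time for loading a shallow 1-dimensional network comes from waiting for a coincidence: output bits that are the same in all $t$ items of a random task. We ask whether a loader has to wait for something so rare.

For exact loading of his fan-in 2 architecture, the answer depends on the node functions. Let the width be $n$, let the depth $d$ be a large constant times $\log n$, and let $\log d\ll t\le c\sqrt d$ for a small constant $c$. Almost all tasks can then be loaded. Arbitrary Boolean nodes need time $O(\log n)$, but the optimal time for linearly separable nodes is $2^{(1+o(1))t}$. At these depths the first kind of network stores $\Theta(d)$ random items, and the second only $\sqrt d$, up to a logarithmic factor. For fixed depth and unbounded width, we show that with linearly separable nodes and a suitable task size, some processor needs expected time $2^{\Omega(\sqrt d)}$ on a random loadable task.

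## 1 Introduction

In [Jud92] a line of processors chooses the node functions of a wide, shallow network, each processor talking only to its neighbours. The expected distance to be explored is bounded independently of the width, by $2^{2(t-1)}$ at depth 3. This is the expected distance to two adjacent outputs that are constant on the task. Judd regarded the bound as crude. His experiments on single nodes at depth 3 found much smaller distances, and found linearly separable nodes easier to settle than arbitrary Boolean ones. He left open what happens at greater depth.

We show that in deeper networks of linearly separable nodes the wait is real, and that the spacing $2^t$ between constant outputs gives the right exponent. Adding exclusive-or removes the wait, so the comparison between the two node function sets is reversed.

The cause is a lack of working space. Every column of the network owes an arbitrary output bit, and a threshold node cannot combine two signals without losing information or occupying a spare wire. A constant output supplies a spare wire. Five of them can be multiplied until a long stretch of the network has room to compute, but the processors must first find them.

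We know of no earlier lower bound for parallel loading of random tasks in these networks. The results of [Jud88, Jud90, Sim94] concern worst-case serial complexity. For locally checkable problems on paths, [BBC+19] shows that a constant running time can be exponential in the number of output labels, using worst-case inputs that encode the run of an automaton. Our problem is Judd's own, and our inputs are random.

Several ingredients have precedents. Computation without spare registers is studied in [BGT14, GR15], and [GR15] shows that two-variable instructions do not in general suffice for it. We use the linear circuits of [KMS07] and a planar crossover of the kind in [McC81]. Gaining working space by compression recalls [SV99]. Our count of wires between two cuts resembles the index of a reversible cellular automaton [Kar96, GNVW12].

## 2 Loading on a Line

### 2.1 Networks and Tasks

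Layer $l$ of the network, $0\le l\le d$, has nodes $(l,a)$ for $1\le a\le n+d-l$. We call $a$ the *column*. Layer 0 holds the inputs and layer $d$ the outputs. For $l\ge1$, the parents of $(l,a)$ are $(l-1,a)$ and $(l-1,a+1)$. The case $d=3$ is the example of [Jud92].

The *cone* of an interval of nodes consists of those nodes and their ancestors. It is $i$ nodes wider $i$ layers down. Output $j$ depends on inputs $j,\dots,j+d$ and on the functions in columns $j,\dots,j+d-1$.

The node function set LU contains all 16 Boolean functions of two bits. The set LS contains the 14 linearly separable ones, which are all but exclusive-or and its negation.

A *task* of size $t$ consists of $t$ items, each a stimulus and a response. We record it by its *traces*: $x_a\in\mathbb F_2^t$ lists bit $a$ of the stimuli, and $y_j\in\mathbb F_2^t$ lists bit $j$ of the responses. In a *random task* all traces are independent and uniform. To *load* a task is to choose node functions that map every stimulus to its response.

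### 2.2 Model of Computation

Processor $i$ knows $i,n,d,t$ and the traces $x_i,\dots,x_{i+d},y_i$. It chooses the functions in column $i$, and processor $n$ also handles the columns beyond $n$. Computation is free. In one step each processor exchanges messages with its neighbours.

Our algorithms use messages of $2t$ bits. Our lower bounds allow messages of any length. They use only that after $r$ steps a processor knows nothing from more than $r$ places away.

### 2.3 Question and Results

Logarithms are to base 2, and $C$ is a sufficiently large absolute constant. "Almost surely" means with probability tending to 1 as $n\to\infty$.

Two items agree on the inputs of a given output and disagree on the output itself with probability $2^{-d-2}$. So for $t\ge2$, typical tasks need depth at least $(1-o(1))\log n$. The first two theorems take the depth to be of this order:

$$C\log n\le d\le \alpha\log n,\qquad \alpha\ge C \text{ any constant}. \tag{1}$$

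**Theorem 1** *Assume (1), $Ct^2\le d$, and $t/\log d\to\infty$.*

*(a) With LU nodes, a random task can almost surely be loaded in $O(\log n)$ steps.*

*(b) With LS nodes, it can almost surely be loaded in $O(2^t\log n)=2^{(1+o(1))t}$ steps.*

*(c) If an algorithm, randomized or not, loads it into LS nodes within $r$ steps with probability at least $1/2$, then $r\ge2^{(1-o(1))t}$.*

The limit on $t$ is necessary up to a logarithmic factor.

**Theorem 2** *Assume (1). With LU nodes, a random task is almost surely loadable if $t\le d/C$, and almost surely not if $t\ge5d$. With LS nodes, it is almost surely loadable if $t\le\sqrt{d/C}$, and almost surely not if $t\ge C\sqrt d\log d$.*

The third theorem returns to fixed depth and unbounded width. As in Judd's experiments, we discard tasks that have no solution.

His argument still gives a constant bound here. Setting responses to zero preserves loadability. Hence, given everything else, $d$ consecutive response traces vanish with probability at least $2^{-dt}$. Such groups split the problem into independent parts, so expected time $O(d2^{dt})$ suffices for each processor.

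**Theorem 3** *For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. Fix $d\ge Ct^2$ and let $n$ be sufficiently large. Any deterministic algorithm that loads every LS-loadable task of size $t$ into LS nodes has a processor whose expected time, on a uniformly random such task, is at least*

$$c_\varepsilon\,2^{(1-\varepsilon)t}/d^4-1 .$$

*For $t=\lfloor\sqrt{d/C}\rfloor$ this is $2^{\Omega(\sqrt d)}$.*

Section 3 gives the algorithms. Section 4 shows that an LS network cannot be correct on a long stretch of outputs unless the task has a coincidence there. Section 5 derives the lower bounds on time, and Section 6 the bound on capacity.

## 3 Making Room

Consider a row of registers $z_1,z_2,\dots$, each holding a trace. Node functions act on traces bit by bit. A *move* has two phases. First, every $z_j$ is simultaneously replaced by a node function of $(z_j,z_{j+1})$. Then every $z_j$ is replaced by a node function of $(z_{j-1},z_j)$. A *program on an interval* is a sequence of moves that neither reads nor changes anything outside the interval.

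**Lemma 4** *Let $2D\le d$, and partition $1,\dots,n$ into fixed blocks of length at most $B$. Start register $j$ with $x_{j+D}$. There is an algorithm of $O(B+D)$ steps that loads the task whenever each block has a program of at most $D$ moves leaving $y_j$ in each of its registers $j$.*

**Proof**: Represent register $j$ after $s$ moves by node $(2s,\,j+D-s)$. Each phase is then one layer. Above layer $2D$, every node copies its left parent.

Column $i$ involves only registers $i-D,\dots,i$. Its processor collects the pairs $(x_{j+D},y_j)$ from the blocks containing these registers, and uses the lexicographically first suitable program for each block. □

**Proof** of Theorem 1(a) and the LU part of Theorem 2: By a union bound over nonzero linear functionals, $m$ random traces fail to span $\mathbb F_2^t$ with probability at most $2^{t-m}$. Use blocks with lengths in $[m,2m)$, where $m=t+2\lceil\log n\rceil$. Almost surely the initial traces of every block span. The responses of a block are then obtained from them by a square matrix over $\mathbb F_2$.

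That matrix is a product of an invertible matrix, a diagonal 0–1 matrix and another invertible matrix. By [KMS07, Theorem 1.6], any invertible linear map on $k$ wires in a line has a circuit of depth at most $5k$ whose gates add one wire into an adjacent one. A level of such a circuit is one LU move. So $D=O(t+\log n)$ suffices, and Lemma 4 applies when $t\le d/C$.

Conversely, for given stimuli at most $16^{d(n+d)}$ of the $2^{tn}$ response arrays are loadable. This is a vanishing fraction when $t\ge5d$. □

For LS nodes we keep a list of traces packed at the left end of an interval, and call the other registers *spare*. The whole tail of the list can shift at once. Hence one move can delete an entry, or replace two adjacent entries by an LS function of them. Given a spare register, one move can duplicate an entry or insert a zero anywhere. The entries can also be repositioned, in order, in a number of moves linear in the length of the interval.

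With two spare registers, adjacent entries can be added in $O(1)$ moves:

$$(u,v)\to(u,u,v,v)\to(u,uv,v)\to(u,uv,uv,v)\to(u\bar v,\bar uv)\to(u\oplus v).$$

With four, they can be swapped in $O(1)$ moves:

$$(u,v)\to(u,u,v,v)\to(u,u\oplus v,v)\to(u,u\oplus v,u\oplus v,v)\to(v,u).$$

With five, any vector in the span of the first $k\ge 1$ entries can be *inserted* at any of the first $k+1$ positions in $O(k)$ moves. Put a zero at the front and swap it past those entries, adding to it a duplicate of each entry that is wanted. Then swap it back to its place.

**Lemma 5** *Let $B\ge m\ge3t+10$, and start an interval of $B$ registers with independent uniform traces. With probability at least $1-B2^{t-m}$, every list of $B$ traces that contains at least five zeros can be produced by an LS program on the interval with $O(m+t^2+t\log B)$ moves.*

**Proof**: Put $m_0=3t+10$. Halve the interval repeatedly, as evenly as possible, until the lengths lie in $[m_0,2m_0)$. This gives a tree of height $O(\log B)$. The maximal tree intervals shorter than $2m$ partition the registers, and each has length at least $m$. With the stated probability, the traces in each of them span $\mathbb F_2^t$. Assume this.

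*Every leaf can be given a basis in $O(m)$ moves.* Take one of these maximal intervals, with $q$ leaves. Delete entries until a basis remains, and make $q$ copies of each basis vector. Space the $qt$ entries three registers apart.

Now rearrange them into $q$ successive copies of the basis by odd-even transposition sort. This realizes any permutation of $qt$ entries in $qt$ rounds of disjoint adjacent swaps [Knu98, §5.3.4]. Each swap has six registers to itself, so a round takes $O(1)$ moves. Finally, shift one copy of the basis into each leaf.

*A leaf of length $\ell$ can then produce any list of $\ell-5$ traces in $O(t^2)$ moves.* Choose a maximal independent sublist. Insert its members one at a time, each time deleting an original basis vector so that a basis remains. Delete the remaining original vectors and insert the rest of the list. There are $O(t)$ insertions, and five registers are spare before each.

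*Every tree interval of length $\ell$ can produce any list of $\ell-5$ traces, using $O(t)$ moves more than its children.* Among the first $t+5$ entries of the list, some five lie in the span of the other $t$. Omit these five. If the children have lengths $\ell_1$ and $\ell_2$, then $(\ell_1-5)+(\ell_2-5)$ entries remain, and the children can produce them in parallel. Close the gap between the two parts. Ten registers are now spare, so the five omitted entries can be inserted.

At the root, produce the required list without five of its zeros, and then insert them. □

**Proof** of Theorem 1(b) and of LS loadability in Theorem 2: Put $m=3t+10+2\lceil\log n\rceil$ and $B=5\cdot2^t\lceil\log n\rceil$. For large $n$ we have $m\le B\le n$. Use blocks with lengths in $[B,2B)$.

A group of $B/5$ response traces contains no zero with probability at most $e^{-\log n}=o(1/n)$. So almost surely every block has five zeros. The failure probabilities in Lemma 5 sum to at most $n2^{t-m}=o(1)$. The programs have $O(t^2+\log n)$ moves, which is at most $d/2$. Apply Lemma 4. □

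## 4 Seams and Coincidences

From here on, all nodes are LS. A node has one of four types:

- Z: it is constant.
- L: it copies or negates its left parent.
- R: it copies or negates its right parent.
- A: one of its values, the *rare* one, occurs for exactly one setting of its parents.

A *gap* lies between two adjacent nodes of a layer. It is *smooth* if their types are LL or RR, and otherwise it is a *kink*. A smooth gap *continues* to the gap between the two copied parents. Continuation preserves order and never merges two gaps, since a merger would need a node of both types R and L.

A *seam of length $i$* is the path of a gap that can be continued $i$ times. No dependence between nodes crosses a seam. If we follow several gaps of one layer downward, each kink stops at most one of them.

A *bad word* is a run of adjacent nodes with types Z, RL, RA, AL or AAA.

**Lemma 6** *For each bad word there is a pattern of values that its nodes never take. An interval of a layer with at least $5f$ kinks contains $f$ disjoint bad words. If an interval of $u$ nodes contains $f$ disjoint bad words, at most $2^{u-f/6}$ patterns avoid the omitted ones.*

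**Proof**: The first claim is clear for Z. In RL, RA and AL, a suitable value of either node determines the shared parent, and the two values can be chosen to conflict. In AAA, the rare values of the outer nodes determine both parents of the middle node, and hence its value.

A sequence of types with no bad word consists of some L's, then at most two A's, then some R's. It has at most three kinks. Cutting at every fifth kink therefore gives the second claim. The third follows from $(7/8)^6<1/2$. □

An *in-place program* on a row of bits is a sequence of single updates $z_a\leftarrow g(z_a)$ or $z_a\leftarrow g(z_a,z_b)$, with $b=a\pm1$ and $g\in\mathrm{LS}$. Link $a$ and $b$ if some update of $z_a$ really depends on $z_b$. The resulting *components* are intervals, and the program acts on each separately.

**Lemma 7** *On a component of $k$ bits, an in-place program has at most $2^{k-1}+1$ possible results.*

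**Proof**: Use induction on the updates. The bound holds for single bits, and an update inside a component cannot increase the count.

Suppose that $z_a\leftarrow g(z_a,z_b)$ joins a component of $k$ bits containing $a$ to one of $k'$ bits containing $b$. Since $g$ is in LS and depends on $z_b$, some value $\beta$ of $z_b$ makes it constant.

After the update, a state of the second component with $z_b=\beta$ occurs with at most $2^{k-1}$ states of the first. Any other state occurs with at most $2^{k-1}+1$, and there are at most $2^{k'-1}$ such states. The total is at most

$$2^{k-1}(2^{k'-1}+1)+2^{k'-1}\le2^{k+k'-1}+1,$$

because $(2^{k-1}-1)(2^{k'-1}-1)\ge0$. □

Given $\varepsilon\in(0,1)$, choose integers $K\ge2$ and $h\ge1$ with $\frac12+2^{-K}\le2^{\varepsilon-1}$ and $h^2+1\le2^{\varepsilon h}$. Put

$$w=(30h^2+1)K,\qquad N_0=4w(h^2+1)^{\lceil d/h\rceil}=O_\varepsilon(2^{\varepsilon d}).$$

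A task has a *coincidence at $j$* if either of the following holds:

1. For some $u\le w$, its responses show at most $(\frac12+2^{-K})2^u$ different patterns on outputs $j,\dots,j+u-1$.
2. The trace $y_j$ is a Boolean function of at most $K$ consecutive traces among $x_j,\dots,x_{j+d}$.

Take a union bound over sets of patterns and over functions. In a random task, a coincidence at $j$ has probability at most

$$w2^{2^w}2^{(\varepsilon-1)t}+(d+1)2^{2^K}2^{-t}\ \le\ p:=\kappa d\,2^{(\varepsilon-1)t},$$

where $\kappa\ge1$ depends only on $\varepsilon$.

**Lemma 8** *If an LS network is correct on $N_0$ consecutive outputs, then the task has a coincidence at one of them.*

**Proof**: Suppose not. We descend through the network, keeping an interval $J$ of these outputs and an interval $J'$ of the same length in layer $l$. We maintain that $J$, as a function of layer $l$, is computed from $J'$ by an in-place program whose components have fewer than $K$ bits. At the start $l=d$ and the program is empty.

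Since coincidences of the first kind are absent, we have:

> $(*)$ A union of consecutive components of $J'$ with $u\le w$ nodes takes more than $2^{u-1}$ patterns on the task.

We show how to descend $h'=\min(h,l)$ layers.

*Seams are frequent.* Take a union as in $(*)$, and let $0\le i<h'$. Layer $l-i$ of its cone has fewer than $30h$ kinks. Otherwise, by Lemma 6, that layer would take at most $2^{u+i-h}\le2^{u-1}$ patterns, and so would the union. These layers therefore hold fewer than $30h^2$ kinks in all.

Any $30h^2$ consecutive boundaries between components lie inside such a union, so one of them starts a seam of length $h'$. Cut along all seams of length $h'$ that start at component boundaries. This gives two end parts and a sequence of *pieces* between consecutive seams. Each part and each piece has at most $w$ nodes in layer $l$.

*Few pieces change width.* Let a piece have $u_i$ nodes in layer $l-i$. These determine its top layer, so $(*)$ gives $u_i\ge u_0$. The pieces together lie in the cone of their top nodes, so the sum of $u_i-u_0$ over all pieces is at most $i$. Hence at most $1+\dots+h\le h^2$ pieces fail to have constant width.

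Discard those pieces and the two end parts. Some remaining run of consecutive pieces has width at least

$$\frac{|J|-(h^2+2)w}{h^2+1}\ \ge\ \frac{|J|}{h^2+1}-2w. \tag{2}$$

*A piece of constant width is an in-place program.* In each of layers $l,\dots,l-h'+1$, its two bounding gaps are both LL or both RR. In the first case its last node has type L. The layer is then computed by overwriting left parents, from left to right. In the second case its first node has type R, and we overwrite right parents, from right to left.

Restrict $J$ to the run, and put these programs in front of the old one. Each new component lies within a piece, so it has $k\le w$ bits. If $k\ge K$, Lemma 7 gives a coincidence of the first kind. So $k<K$, and the invariant holds at layer $l-h'$.

By (2), each descent divides $|J|+4w$ by at most $h^2+1$, so $J$ is still nonempty when we reach layer 0. An output $j\in J$ then depends on fewer than $K$ consecutive inputs. It also depends on no input outside $j,\dots,j+d$. This is a coincidence of the second kind. □

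## 5 Proofs of the Time Bounds

We show that a fast algorithm would also succeed on some long stretch with no coincidence. The tool is the local lemma [EL75]. Suppose that each of finitely many events has probability at most $q$ and is mutually independent of all but at most $\Delta\ge1$ of the others. If $4q\Delta\le1$, then with positive probability none of the events occurs.

**Proof** of Theorem 1(c): Fix $\varepsilon\le1/(2\alpha)$. By averaging, fix the random bits of the algorithm so that it still succeeds with probability at least $1/2$. A processor that has not finished after $r$ steps is given default functions.

Put $W=2r+2d+w$, and let $E_j$ be the event that output $j$ is wrong on some item. Both $E_j$ and a coincidence at $j$ are determined by the traces with indices in $[j-r,\ j-r+W)$.

Within a residue class modulo $W$, the events $E_j$ are independent, and with probability at least $1/2$ none occurs. Their probabilities therefore sum to at most $\ln2$. So $\sum_j\Pr(E_j)\le W$, and at most $16W^2$ indices have $\Pr(E_j)>1/(16W)$.

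Suppose that $p\le1/(16W)$ and $n\ge17W^2N_0$. Then some $N_0$ consecutive indices avoid these exceptions. For each of them, the event "$E_j$ or a coincidence at $j$" has probability at most $1/(8W)$. The local lemma with $\Delta=2W$ gives a task on which none of these events occurs. This contradicts Lemma 8.

Hence either $W>1/(16p)$ or $W^2>n/(17N_0)$. Since $N_0=O(\sqrt n)$ and $t=O(\sqrt{\log n})$, the second case gives $W\ge2^t$ for large $n$. In both cases $W\ge2^{(1-\varepsilon)t}/(16\kappa d)$. The result follows because $d=2^{o(t)}$ and $\varepsilon$ can be arbitrarily small. □

**Proof** of Theorem 3: Write $\Pr$ and $\mathbb E$ for random tasks, and $\mu$ for the uniform distribution on loadable tasks. Suppose that every processor has expected time at most $\tau$ under $\mu$. Put

$$r=\lceil2d(\tau+1)\rceil,\qquad W=2r+2d+w,\qquad g=4dt+20,\qquad M=gW.$$

Since $M=O_\varepsilon(d^3(\tau+1))$, it suffices to prove $Mp>1/100$. Assume instead that $Mp\le1/100$. In particular $M\le2^t$.

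Divide the processors into consecutive *blocks* of $M$, ignoring any remainder. Divide each block into $g$ *windows* of $W$. Call a window *quick* if its processors in positions $r+1,\dots,r+d$ all finish within $r$ steps. This event, and the functions those processors then choose, depend only on traces with indices in the window.

*Short stretches are usually loadable.* The part of a random task on $2M$ consecutive outputs is loadable with probability at least $0.99$. To see this, append $m=3t+10$ outputs with zero responses and fresh random stimulus traces. Apply Lemmas 5 and 4 with $B=2M+m$. We have $B2^{t-m}<0.01$, and the number of moves is $O(t^2)\le d/2$.

*Conditioning has a bounded effect.* Let $E$ be an event determined by the data of one block. Let $P_1$ be the probability that the outputs more than $d$ places to the left of the block are jointly loadable. Define $P_2$ likewise on the right. These two parts and the block have disjoint cones, so

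$$\Pr(E\text{ and loadable})\le P_1P_2\Pr(E).$$

If all three parts are loadable and the at most $2d$ intervening response traces are zero, then the whole task is loadable: make the intervening output nodes constant. Thus $\Pr(\text{loadable})\ge P_1P_2\,2^{-2dt-1}$, and

$$\mu(E)\le2^{2dt+1}\Pr(E). \tag{3}$$

*Blocks usually have a quick window.* Let $X$ count the quick windows of a block. By Markov's inequality, each window is quick with $\mu$-probability at least $1-d\tau/r\ge1/2$. Jensen's inequality and (3) give

$$2^{g/2}\le\mathbb E_\mu2^X\le2^{2dt+1}\,\mathbb E\,2^X.$$

Under $\Pr$ the windows are quick independently, with some probabilities $q_i$. Therefore

$$\Pr(X=0)=\prod_i(1-q_i)\le\prod_i(1+q_i)^{-1}=\frac1{\mathbb E\,2^X}\le2^{-9}.$$

*Splicing.* For each block $k$ but the last, consider the event that at least one of the following holds:

- block $k$ has no quick window;
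- there is a coincidence in block $k$;
- the outputs of blocks $k$ and $k+1$ are not jointly loadable.

Its probability is at most $2^{-9}+0.02<1/16$. It depends only on traces with the $3M$ indices starting at block $k$. The local lemma with $\Delta=4$ gives a task $\omega$ that avoids all these events.

In each such block choose a quick window of $\omega$, and let $a_k,\dots,a_k+d-1$ be its $d$ designated processors. Obtain $\omega_k$ from $\omega$ by zeroing all responses outside blocks $k$ and $k+1$. This task is loadable, so the algorithm returns a correct network $F_k$ for it.

The designated processors of block $k+1$ see the same data in $\omega_k$ and $\omega_{k+1}$ as in $\omega$. So $F_k$ and $F_{k+1}$ agree on their $d$ columns. We may therefore form one network by taking columns $a_k,\dots,a_{k+1}+d-1$ from $F_k$, whenever $a_k$ and $a_{k+1}$ are both defined.

This network is correct for $\omega$ on every output from the first $a_k$ to the last. For large $n$ these are more than $N_0$ consecutive outputs with no coincidence, contradicting Lemma 8. □

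## 6 Measuring the Capacity

Lemma 5 spends $O(t)$ layers on each doubling of its spare registers. We now show that on random responses, growth by a large constant factor needs $\Omega(t/\log t)$ layers. Kinks serve as the measure of activity.

**Proof** of the last claim of Theorem 2: By discarding items, assume $t=\lceil C\sqrt d\log d\rceil$. We use only the first $N=\lfloor2^{t/100}\rfloor$ outputs; note that $N\le n$ for large $n$. In this section $h=\lfloor\gamma t/\log t\rfloor$, where the absolute constant $\gamma<1$ is chosen below.

Call an interval $J'$ of at least two nodes in layer $l$ *exposed* if the network copies it, in order and possibly with negations, to an interval of the first $N$ outputs. We claim that almost surely the following holds:

> $(**)$ In every correct network, for every exposed $J'$, each of the top $\min(h,l)$ layers of the cone of $J'$ has fewer than $60h$ kinks.

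*Cutting up a violation.* Let layer $l-i$, with $i<h$, be the highest layer of the cone that has at least $60h$ kinks. Choose $12h$ disjoint bad words there, by Lemma 6. Consider layers $l,\dots,l-i$ of the cone. Cut them along every seam of length $i$ that starts inside $J'$ and does not end inside a chosen word. (When $i=0$, every gap is such a seam.) This time the end parts also count as pieces.

Let a piece have $u$ top nodes, $u+e$ bottom nodes, $f$ chosen words, and $b$ kinks above its bottom layer. Put $s=b+f$ and $G=f/6-e$. Summing over pieces gives

$$\sum G=2h-i>h,\qquad \sum s\le60h^2+12h\le72h^2. \tag{4}$$

Fix an omitted pattern for each chosen word. Feed the piece all bottom patterns that avoid these, and let $S$ be the resulting set of patterns on the corresponding $u$ outputs. By Lemma 6, $|S|\le2^{u-G}$. If the network is correct, all $t$ responses have their patterns in $S$.

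Call the output interval, together with $S$, $G$ and $s$, the *record* of the piece.

*Counting records.* We count the records that arise in this way from any network. Each gap inside the top of a piece is stopped by a kink or ends inside a chosen word. Hence $u\le2s+1$, and all dimensions of the piece are $O(t^2)$.

Working upward, complement nodes and compensate in their children, until no L or R node above the bottom layer negates. This changes no type, and it changes the result only by signs at the top. A record is now determined by:

- the position of its output interval: $\lceil\log N\rceil$ bits;
- the numbers $i,u,b,f$, the course of the two sides, and the type of the first node in each layer: $O(h+\log t)$ bits;
- the position of each kink and the functions of its two nodes: $O(b\log t)$ bits;
- the position and omitted pattern of each chosen word: $O(f\log t)$ bits;
- the $u$ signs.

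All other functions above the bottom layer follow, because the type is unchanged across a smooth gap. So for large $t$ there are at most $2^{t/20}t^{cs}$ records with a given $s$, where $c$ is an absolute constant.

The responses of a random task fit a given record with probability at most $2^{-Gt}$. By a union bound, with probability at least $1-2^{-t/30}\sum_{s\ge0}t^{-s}$, every record they fit satisfies

$$Gt<t/12+(c+1)s\log t .$$

Assume this. If $G>0$ then $G\ge1/6$, so $Gt/2<(c+1)s\log t$. Summing over the pieces with $G>0$ and using (4) gives

$$ht/2<72(c+1)h^2\log t\le72(c+1)\gamma\,ht .$$

This is false for $\gamma=1/(144(c+1))$, which proves $(**)$.

*Descending.* Take a correct network. By $(**)$, fewer than $60h^2$ gaps inside an exposed $J'$ fail to start a seam of length $\min(h,l)$. So some run of at least $|J'|/(60h^2)$ nodes has seams at all its internal gaps. If this run has at least two nodes, it is a copy of an exposed interval $\min(h,l)$ layers down.

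Start with the first $N$ outputs and repeat. The logarithm of the total shrinkage is at most

$$\lceil d/h\rceil\log(60h^2)=O\!\left(\frac{d\log^2t}{t}+\log t\right)=O\!\left(\frac t{C^2}+\log t\right).$$

For large $C$ and $n$ this is less than $\log N-1$, so we reach an exposed interval of inputs. Then some $y_j$ with $j\le N$ equals one of $x_j,\dots,x_{j+d}$ or its complement. This has probability at most $2N(d+1)2^{-t}=o(1)$. □

## 7 Conclusions

In an unrestricted circuit, exclusive-or can be replaced by three threshold gates. In Judd's architecture, in the ranges above, removing it raises the loading time from logarithmic in the width to exponential in the task size. It also lowers the capacity from order $d$ to about $\sqrt d$.

The slowdown depends on every output being used and fitted exactly. In the setting of Theorem 1, suppose a designer leaves five outputs unused in each block of suitable length $O(\log n)$. Lemmas 4 and 5 then almost surely load the remaining outputs into LS nodes in $O(d)$ steps.

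Our lower bounds are for the regular architecture of fan-in 2, and they do not conflict with the small distances measured at depth 3. Theorem 3 concerns the processor with the largest expected time. It does not bound the average over processors, or the domination distance of a specified node. We do not know whether its exponent is attained at fixed depth, or whether LU nodes escape it there.

## References

[BBC+19] A. Balliu, S. Brandt, Y.-J. Chang, D. Olivetti, M. Rabie, and J. Suomela. The distributed complexity of locally checkable problems on paths is decidable. *Proc. PODC*, 2019. arXiv:1811.01672.

[BGT14] S. Burckel, E. Gioan, and E. Thomé. Computation with no memory, and rearrangeable multicast networks. *Discrete Mathematics and Theoretical Computer Science*, 16(1):121–142, 2014.

[EL75] P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*, North-Holland, 1975.

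[GNVW12] D. Gross, V. Nesme, H. Vogts, and R. F. Werner. Index theory of one dimensional quantum walks and cellular automata. *Communications in Mathematical Physics*, 310, 2012.

[GR15] M. Gadouleau and S. Riis. Memoryless computation: new results, constructions, and extensions. *Theoretical Computer Science*, 562:129–145, 2015.

[Jud88] J. S. Judd. On the complexity of loading shallow neural networks. *Journal of Complexity*, 4, 1988.

[Jud90] J. S. Judd. *Neural Network Design and the Complexity of Learning.* MIT Press, 1990.

[Jud92] S. Judd. Constant-time loading of shallow 1-dimensional networks. *Advances in Neural Information Processing Systems 4*, 863–870, 1992.

[Kar96] J. Kari. Representation of reversible cellular automata with block permutations. *Mathematical Systems Theory*, 29, 1996.

[KMS07] S. A. Kutin, D. P. Moulton, and L. M. Smithline. Computation at a distance. arXiv:quant-ph/0701194, 2007.

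[Knu98] D. E. Knuth. *The Art of Computer Programming*, volume 3, second edition. Addison-Wesley, 1998.

[McC81] W. F. McColl. Planar crossovers. *IEEE Transactions on Computers*, C-30, 1981.

[Sim94] J. Šíma. Loading deep networks is hard. *Neural Computation*, 6(5), 1994.

[SV99] L. J. Schulman and U. V. Vazirani. Molecular scale heat engines and scalable quantum computation. *Proc. STOC*, 1999.
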